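# The Best Graphical Model of a Markov Logic Network: Classifying the Soft Quantifier-Free Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Grounding a Markov logic network can produce a graphical model of very large treewidth even when a far better model, with auxiliary variables, exists. We determine when this happens, for every fixed network with quantifier-free features and finite real weights. Any arity, self-joins, equality and closed-world predicates are allowed. In the worst case over databases with $n$ objects, the least treewidth of an exact model is $O(1)$, $\Theta(\log n)$ or $\Omega(n)$. The least size of a decomposable sum-product circuit with non-negative constants is polynomial or $2^{\Omega(n)}$. The lower bounds are unconditional, and three rules achieve the upper bounds. When the weights are logarithms of rationals, the classification is decidable, and exact inference with arbitrary evidence is in PTIME if the circuits are polynomial and #P-hard otherwise.

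## 1 Introduction

A Markov logic network (MLN) [2] describes a large graphical model by a few weighted formulas, called features. The ground model usually has high treewidth. Lifted inference avoids it by exploiting the symmetry between objects, and computes the partition function of many MLNs in time polynomial in the domain size [1, 3, 4]. Evidence destroys this symmetry, and evidence on a binary predicate can already make inference #P-hard [5]. A model of low treewidth or a small sum-product circuit [6] has no such weakness: once built, it accepts any evidence.

Jha, Gogate, Meliou and Suciu [1] end their paper with a question in this direction. The ground network of $R(X,Y)\wedge S(Z,Y)$ has treewidth as large as the domain, yet their generating functions handle this feature in polynomial time. They ask how a graphical model is best built from the groundings of a formula.

In this paper we answer the question for all quantifier-free features with finite weights. There are exactly four classes of MLNs, illustrated in Table 1. We give three rules that build a model of constant treewidth, a model of logarithmic treewidth, or a polynomial circuit whenever the MLN admits one for all databases. We also show that the rules are complete for exact inference with evidence, unless $\mathrm{FP}=\#\mathrm P$.

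| Class | Example | Best treewidth | Best circuit | Inference |
|---|---|---|---|---|
| I | $R(X)\wedge S(X,Y)$ | $O(1)$ | polynomial | PTIME |
| II | $R(X,Y)\wedge S(Z,Y)$ | $\Theta(\log n)$ | polynomial | PTIME |
| III | $C\wedge R(X)\wedge S(X,Y)$ and $\neg C\wedge S(X,Y)\wedge T(Y)$ | $\Omega(n)$ | polynomial | PTIME |
| IV | $R(X)\wedge S(X,Y)\wedge T(Y)$ | $\Omega(n)$ | $2^{\Omega(n)}$ | #P-hard |

Table 1: The four classes. Weights are nonzero and all predicates are uncertain. Statements about inference assume that the weights are logarithms of rationals.

The closest work is in the database literature. Dalvi and Suciu [8] proved a PTIME versus #P-hard dichotomy for unions of conjunctive queries, and Kenig and Suciu [9] extended it to probabilities in $\{0,\frac12,1\}$. There are also classifications for a two-variable fragment with negation [10] and for aggregates of a query without self-joins [11]. Treewidth and circuit size of query lineages are studied in [12, 13, 14]. Meng et al. [15] exhibit a two-variable sentence that needs exponential decomposable circuits, and tractable Markov logic [7] gives sufficient conditions for efficient inference.

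These results do not classify MLNs. Translating a feature into a query adds a relation whose tuples have one fixed weight and cannot be observed, so the query may be hard while the feature is easy. The feature $R(X)\wedge T(Y)$ is an example. Moreover, every world of our MLNs has positive probability, so lower bounds for representing the support do not apply.

Our rules descend from the separator and convolution rules of [1, 8, 11]. The main new ingredients are a test for when two atoms must be kept together, and the proofs that every failure of the rules is unavoidable. We do not treat hard constraints or quantifiers inside features, and we do not classify the partition function in the absence of evidence.

## 2 Preliminaries

A *feature* is a quantifier-free formula built from predicates, variables and equality. Predicates may have any arity, including zero, and may occur repeatedly. A *program* $P$ is a finite list of features $f_i$ with weights $w_i\in\mathbb R$, in which each predicate is declared *closed* (always fully observed) or *open* (uncertain). There need not be any closed predicates. Constants can be removed by introducing new predicates as in [1, Section 4.1], and typed variables can be expressed with closed unary predicates. We therefore use one domain and no constants.

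A *structure* $B$ is a finite set of objects with a set of true ground atoms. Let $N(f_i,B)$ be the number of true groundings of $f_i$, and put

$$H(B)=\sum_i w_i\,N(f_i,B).$$

A *database* $D$ specifies the objects and the closed atoms. A *world* $\omega$ specifies the open atoms. Its probability is proportional to

$$F_D(\omega)=\exp H(D\cup\omega).$$

Throughout, $k\ge1$ bounds the number of variables in a feature and $r\ge 1$ bounds the arity of the open predicates. The program is fixed, and all constants may depend on it. We call $P$ *rational* if every $e^{w_i}$ is rational.

## 3 Problem Statement

We study three measures of a program.

**Treewidth.** A *model* for $D$ is a product of non-negative factors, over the open atoms and any number of hidden Boolean variables, whose sum over the hidden variables is $F_D$. Its treewidth is that of the graph joining variables that share a factor. Let $\mathrm{tw}_P(n)$ be the least $t$ such that every database with $n$ objects has a model of treewidth at most $t$.

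**Circuit size.** A *circuit* has binary sum and product gates, and its leaves are literals or non-negative constants. The *scope* of a node is the set of atoms below it. The children of a product must have disjoint scopes. Let $\mathrm{size}_P(n)$ be the least $s$ such that, for every database with $n$ objects, a circuit with at most $s$ nodes computes $F_D$.

**Inference.** Given $D$, with its objects listed, and truth values for any set of open atoms, compute the sum of $F_D$ over the consistent worlds. By the chain rule, this is polynomial-time equivalent to computing conditional probabilities of single atoms. Hardness refers to Turing reductions.

A circuit is *smooth* if the children of each sum have equal scopes, and *deterministic* if they are never both nonzero. With these properties, one pass through the circuit performs inference or finds a most probable world. Our constructions have both properties. Our lower bounds assume neither.

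## 4 Constructing the Model

### 4.1 Counts

We first describe what must be remembered about a part of a world. The gluing of structures used here is standard in graph theory [16].

Fix a structure $\tau$, called the *base*, with set of objects $W$. A *$\tau$-structure* is a structure whose restriction to $W$ is $\tau$. Objects outside $W$ are *outer*, and so are atoms that mention an outer object. The structure $B\oplus B'$ consists of copies of $B$ and $B'$ that share only $W$. Atoms belonging to neither copy are false. Define

$$B\equiv_\tau B'\quad\text{iff}\quad H(B\oplus E)=H(B'\oplus E)\ \text{ for every $\tau$-structure }E.$$

A *pattern* is a finite set $V$ of outer objects with a set of outer atoms over $W\cup V$. It is *connected* if $V$ is nonempty and is connected under sharing an atom. An *embedding* into $B$ is an injection of $V$ into the outer objects of $B$ that, with $W$ fixed, sends every atom of the pattern to a true atom. The *count vector* $\nu(B)\in\mathbb Z^d$ lists the numbers of embeddings of the connected patterns with $|V|\le k$, one for each isomorphism class.

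**Lemma 4.1** *For every base $\tau$:*

1. *$\nu(B\oplus B')=\nu(B)+\nu(B')$.*
2. *Some $d$ count vectors are linearly independent. Hence no nonzero polynomial vanishes on all count vectors.*
3. *$H(B)=\Phi_\tau(\nu(B))$ for a polynomial $\Phi_\tau$ whose coefficients are computable integer combinations of the weights.*

*Proof.* Part 1 holds because the patterns are connected. For part 2, view each pattern as a $\tau$-structure, and order the patterns by the number of objects plus atoms. Their count vectors form a triangular matrix with nonzero diagonal. By part 1, all their non-negative integer combinations are count vectors.

For part 3, split the groundings of a feature according to which variables are equal and which are sent to which objects of $W$. Expand the truth value as a multilinear polynomial in the atoms. This writes $N(f_i,B)$ as an integer combination of counts of patterns with at most $k$ objects. The product of the counts of two patterns equals the count of their disjoint union plus counts of patterns with fewer objects. By induction, every count is an integer polynomial in connected counts. ∎

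Write $\partial_\delta$ for the derivative in direction $\delta$. Let $U_\tau$ be the subspace of those $\delta$ for which $\partial_\delta\Phi_\tau$ is the zero polynomial.

**Lemma 4.2** *$B\equiv_\tau B'$ iff $\nu(B)-\nu(B')\in U_\tau$.*

*Proof.* Let $\delta$ be the difference. By Lemma 4.1, equivalence means that $\Phi_\tau(s+\delta)=\Phi_\tau(s)$ for all $s$. Then the polynomial $j\mapsto\Phi_\tau(s+j\delta)$ is constant on the integers, so $\partial_\delta\Phi_\tau=0$. The converse is immediate. ∎

In particular, the $\tau$-structures with $n$ objects fall into $n^{O(1)}$ classes. Equivalence can be tested in polynomial time, since $U_\tau\cap\mathbb Q^d$ is a fixed subspace.

### 4.2 Links and Keys

Let $a,b$ be distinct open outer atoms of a $\tau$-structure $B$. Let $B^{ij}$ be $B$ with $a$ set to $i$ and $b$ set to $j$, and define the *mixed difference*

$$\delta(B,a,b)=\nu(B^{00})+\nu(B^{11})-\nu(B^{01})-\nu(B^{10}).$$

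We call $(B,a,b)$ a **link** over $\tau$ if $\delta(B,a,b)\notin U_\tau$. Equivalently,

$$B^{00}\oplus B^{11}\not\equiv_\tau B^{01}\oplus B^{10}.\tag{1}$$

Thus a link exists when the program can notice an exchange of the values of $b$ between two copies of $B$. Sharing a ground feature is neither necessary nor sufficient for this.

The *type* of an open outer atom $a$ consists of $a$ and the closed atoms on $W$ and the objects of $a$, up to isomorphisms fixing $W$. A *slot* is a type together with an argument position that holds an outer object. For every link $(B,a,b)$ and every outer argument $a_i$:

- if $a_i=b_j$, join slot $i$ of the type of $a$ to slot $j$ of the type of $b$;
- if $a_i$ does not occur in $b$, call slot $i$ of the type of $a$ *loose*.

A slot is *anchored* if its connected component contains no loose slot. The **key** of an atom is the set of objects in its anchored slots. By construction, *linked atoms have the same key*. The **joint key** is defined in the same way, using the links over all bases on $W$ with the same closed atoms as $\tau$. It is a subset of the key.

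Finally, a *flip* is the change in $\nu(B)$ caused by turning one open outer atom from false to true.

**Definition 4.3** *Let $\tau$ range over all bases with fewer than $r$ objects. A program is*

- ***safe** if every type has a nonempty key;*
- ***uniformly safe** if every type has a nonempty joint key;*
- ***linear** if $\partial_u\partial_v\Phi_\tau=0$ for all flips $u,v$.*

These properties are decidable for rational programs. The vector $\delta(B,a,b)$ counts the embeddings into $B^{11}$ whose image contains $a$ and $b$. By inclusion-exclusion, it is an integer combination of the mixed differences in restrictions of $B$ with at most $k$ outer objects. The same holds for flips. So only finitely many structures need to be examined, and each test asks whether an integer combination of the weights is zero.

### 4.3 The Algorithm

Fix a database $D$. A *task* consists of a base $\tau$ that agrees with $D$, and a set $\mathcal A$ of open outer atoms, each of which mentions every object of $W$. For $\omega\subseteq\mathcal A$ write $B(\omega)=D\cup\tau\cup\omega$.

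A *table* for $\mathcal S\subseteq\mathcal A$ groups the sets $\omega\subseteq \mathcal S$ by the $\equiv_\tau$-class of $B(\omega)$. For each class it stores a representative and a circuit with scope $\mathcal S$ for the indicator function. The goal of a task is a table for $\mathcal A$. This is trivial if $\mathcal A$ is empty. Otherwise $|W|<r$, and we apply three rules.

**Rule G1 (Key Rule)** *Partition $\mathcal A$ into groups $\mathcal A_K$ according to the key $K$. Fail if a key is empty.*

Atoms in different groups are not linked. Modulo $U_\tau$, the multilinear expansion of $\nu(B(\omega))$ therefore has no monomial that meets two groups. Hence

$$\nu(B(\omega))-\nu(B(\emptyset))\equiv\sum_K\big[\nu(B(\omega\cap\mathcal A_K))-\nu(B(\emptyset))\big]\pmod{U_\tau}.\tag{2}$$

**Rule G2 (Conditioning Rule)** *To build the table of $\mathcal A_K$, branch on its atoms that lie inside $W\cup K$. Each branch, with $D$ and $\tau$, determines a base $\tau'$ on $W\cup K$. Solve the task formed by $\tau'$ and the remaining atoms of $\mathcal A_K$. Multiply its circuits by the literals of the branch. Over all branches, add the circuits whose representatives are equivalent over $\tau$.*

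There are $O(1)$ branches. The rule is correct because $\equiv_{\tau'}$ refines $\equiv_\tau$: gluing $E$ over $\tau$ is the same as gluing $\tau'\oplus E$ over $\tau'$.

**Rule G3 (Convolution Rule)** *Combine the tables of the groups one at a time. For each pair of entries, multiply the circuits and take the union of the representatives. Add the products whose representatives are equivalent.*

This is correct by Equation (2). To compute $F_D$, we branch on the nullary open atoms and solve the task with $W=\emptyset$ and all other open atoms. The function $H$ is constant on each resulting class, so $F_D$ is a weighted sum of the indicators.

We can now state our main results.

**Theorem 4.4** *Let $P$ be a program with quantifier-free features and finite real weights.*

- ***I.** If $P$ is uniformly safe and linear, then $\mathrm{tw}_P(n)=O(1)$, and no hidden variables are needed.*
- ***II.** If $P$ is uniformly safe and not linear, then $\mathrm{tw}_P(n)=\Theta(\log n)$.*
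- ***III.** If $P$ is safe but not uniformly safe, then $\mathrm{tw}_P(n)=\Omega(n)$.*
- ***IV.** If $P$ is not safe, then $\mathrm{tw}_P(n)=\Omega(n)$ and $\mathrm{size}_P(n)=2^{\Omega(n)}$.*

*In classes I–III, $\mathrm{size}_P(n)=n^{O(1)}$. In class IV there is an $\varepsilon>0$ such that the size bound holds even for circuits that approximate $F_D$ within a factor $2^{\varepsilon n}$ on every world.*

**Theorem 4.5** *If $P$ is also rational, its class is decidable. Inference with arbitrary evidence is in PTIME in classes I–III and is #P-hard in class IV.*

We prove the upper bounds here. The lower bounds are in Section 5 and the hardness proof is in Section 6.

*Proof of the upper bounds.* If $P$ is safe, the rules never fail. The recursion has depth at most $r$, and each task has $n^{O(1)}$ subtasks and table entries. We obtain a smooth deterministic circuit of polynomial size. For rational $P$ it is built in polynomial time.

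If $P$ is uniformly safe, use joint keys in G1. The tree of groups then depends only on $D$. For each step of G3, introduce $O(\log n)$ hidden bits that name the current class. This class is a function of the previous class, the class returned by the subtask, and the $O(1)$ atoms conditioned on between the root and that subtask. Enforce the function by a 0/1 factor, and let one last factor supply $e^H$. The scopes of these factors, arranged along the computation, form a tree decomposition of width $O(\log n)$.

Suppose that $P$ is also linear. Then $\Phi_\tau$ is affine along the span of the flips, so

$$H(B^{00})+H(B^{11})-H(B^{01})-H(B^{10})=\partial_{\delta(B,a,b)}\Phi_\tau\big(\nu(B^{00})\big).$$

If two atoms of a task share a monomial in the multilinear expansion of $H(D\cup\omega)$, the left side is nonzero in some world. They are then linked over the base induced by that world, and have the same joint key. So they stay in one group until one of them is conditioned on. Every monomial thus lies within the $O(1)$ atoms conditioned on along one root-to-leaf path. One factor per monomial gives a model of bounded treewidth. ∎

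### 4.4 Examples

All weights below are nonzero, and predicates are open unless stated otherwise.

For $R(X,Y)\wedge S(Z,Y)$, two counters for each value of $Y$ give treewidth $O(\log n)$. Over a base $\{y\}$, the flips of $R(x,y)$ and $S(z,y)$ violate linearity. The feature is in class II, so the counters are optimal up to a constant factor. This settles the example raised in [1].

In the third row of Table 1, branching on $C$ gives a small circuit. Over $W=\emptyset$, the atom $S(x,y)$ is linked to $R(x)$ when $C$ is true and to $T(y)$ when $C$ is false, so its joint key is empty. Declaring $C$ closed moves the program from class III to class I.

The running example of [1] contains $\mathtt{Asthma}(X)\wedge\mathtt{Friends}(X,Y)\Rightarrow\neg\mathtt{Smokes}(Y)$. Here $\mathtt{Asthma}(x)$ is linked to $\mathtt{Smokes}(y)$, whether $\mathtt{Friends}$ is open or closed. That MLN is in class IV, although its partition function is easy without evidence. Transitivity is also in class IV, because the link between $\mathtt{Friends}(x,y)$ and $\mathtt{Friends}(y,z)$ makes both slots loose.

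Finally, $S(X,Y)\wedge S(X',Y')$ depends only on the number of true atoms and is in class II. Adding $X\ne X'\wedge Y\neq Y'$ moves it to class IV. The atoms $S(x,y)$ and $S(x,y')$ now share no satisfiable grounding, and this exception is what makes them a link in (1). The same holds for $S(x,y)$ and $S(x',y)$.

## 5 Lower Bounds

### 5.1 From an Empty Key to an Expander

Fix $W$ and the closed atoms on it. A *frame* is a finite set of outer objects in which every outer atom is declared true, false or *free*. Only open atoms may be free. A *completion* assigns the free atoms. Together with a base, a frame is just a database with evidence.

Two outer objects are *adjacent* if they share an atom that is true or free. Degrees and distances refer to this graph. Two free atoms are *linked in a frame* if they form a link in some completion. The vector $\delta(B,a,b)$ depends only on the part of $B$ within distance $k$ of $a$. In frames of bounded degree, flips and mixed differences are bounded integer vectors, and count vectors are at most linear in the number of objects.

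Gluing frames can cancel a link. Our first lemma restores all links at once. To *clone* a frame with multiplicities $(m_v)$, replace each outer object $v$ by $m_v$ copies, the first being $v$ itself. Replace each true or free atom by all atoms obtained by choosing one copy of each of its outer objects. Cloning does not decrease distances.

**Lemma 5.1** *Suppose that each pair in a list of pairs of free atoms is linked, over some base, in the restriction of a frame to some set of objects. Then all pairs are linked, over the same bases, in one clone of the frame. The multiplicities are positive and bounded in terms of the degree of the frame.*

*Proof.* For a pair $a,b$, take a completion that extends the witness and makes $a,b$ true, and clone it. The mixed difference at $a,b$ is a polynomial in the multiplicities. To see this, classify the embeddings by their projection to the original frame and by the preimages of the objects of $a$ and $b$. Each class is counted by a product of falling factorials. The formula holds for all $m_v\ge0$, provided $m_v\geq 1$ on the objects of $a$ and $b$.

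At the indicator vector of the witnessing set, the value is outside $U_\tau$. Applying a suitable linear functional that vanishes on $U_\tau$ gives a nonzero real polynomial. It has degree at most $k$ and involves only objects within distance $k$ of $a$. The product of these polynomials over all pairs has bounded degree in each variable. So it is nonzero at some bounded positive integer point. ∎

In the next lemma and in Lemma 5.4, $\mathcal T$ is either a single base or the set of all bases with the given closed atoms. We assume that some type $\theta$ has an empty key with respect to the links over $\mathcal T$.

**Lemma 5.2** *For every $\ell$ there is a frame, called a wire, with two free atoms of type $\theta$ at distance at least $\ell$. They are joined by a sequence of free atoms in which each consecutive pair is linked, over a base in $\mathcal T$, in a restriction of the wire. All open outer atoms on $W$ and the objects of either end are free.*

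*Proof.* Turn each link $(B,a,b)$ into a frame by keeping the closed atoms and freeing all open outer atoms. Two such frames can be glued along atoms of the same type, with all other outer objects kept distinct. They agree on the overlap, so each is a restriction of the result.

Let $a$ have type $\theta$, and let $a_i$ be an outer argument. Its slot is connected to a loose slot. Gluing the corresponding links gives a chain from $a$ to an atom $b$ that does not mention $a_i$. Glue a second copy of this chain along $b$. It ends in an atom $a'$ of type $\theta$, where $a'_i$ is new and each $a'_j$ is either $a_j$ or new.

Repeat for every outer position. This gives a chain between two atoms of type $\theta$ with no common outer object. Concatenate $\ell$ such chains. ∎

The polynomial $\Phi_\tau$ couples distant parts of a frame. We control this by adding a large fixed background.

**Lemma 5.3** *Fix a degree bound and finitely many nonzero polynomials on $\mathbb R^d$. There are $\eta,c>0$ such that the following holds for large $n$. Every frame within the degree bound with at most $\eta n$ objects can be padded to $n-|W|$ objects, by disjoint parts of bounded size without free atoms, so that each polynomial has constant sign and absolute value at least $c$ on the convex hull of the count vectors of the completions.*

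*Proof.* By Lemma 4.1 there is a structure $E$ with $e\ge1$ outer objects such that the top homogeneous part of each polynomial is nonzero at $\nu(E)$. Add as many copies of $E$ as fit, and then isolated objects. All count vectors lie within $O(\eta n)+O(1)$ of $n\,\nu(E)/e$. On this ball, a polynomial $p$ of degree $j$ equals $n^j\big(p_{\rm top}(\nu(E)/e)+O(\eta)+o(1)\big)$. Take $\eta$ small. ∎

A partition $(\mathcal X,\mathcal Y)$ of the open atoms is *balanced* on a set $T$ if each part contains at least a third of $T$.

**Lemma 5.4** *There is a $c>0$ such that, for all large $n$, there are a frame of bounded degree with $n-|W|$ objects and a set $T$ of $\Theta(n)$ free atoms with the following property. For every partition balanced on $T$, there are $\tau\in\mathcal T$, a vector $\delta$, and $\Omega(n)$ pairs of free atoms $(a_i,b_i)\in\mathcal X\times\mathcal Y$ such that:*

1. *the $a_i$ are at pairwise distance greater than $3k$;*
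2. *each pair has mixed difference $\delta$ in some completion;*
3. *$\partial_\delta\Phi_\tau$ has constant sign and absolute value at least $c$ on the convex hull of the count vectors of the completions.*

*Proof.* Take a 3-regular expander on $m$ vertices [20], where $m$ is even and is a small constant fraction of $n$. Put an atom of type $\theta$ on each vertex, and let $T$ be the set of these atoms. Glue a wire with $\ell=2$ along each edge, and apply Lemma 5.1. The result has bounded degree and $O(m)$ objects.

Only a fixed finite set of mixed differences $\delta$ is possible at this degree. Apply Lemma 5.3 to all the nonzero polynomials $\partial_\delta\Phi_\tau$ they define.

A balanced partition separates the ends of $\Omega(m)$ wires. Each such wire contains a linked pair with one atom in each part. By bounded degree, a constant fraction of these pairs are far apart. A constant fraction of those have the same $\tau$ and $\delta$. ∎

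No embedding contains atoms from two of these pairs. Suppose we fix all atoms except $q$ of the pairs, in such a way that each of these $q$ pairs has mixed difference $\delta$. Let $x,y\in\{0,1\}^q$ be the values of the $a_i$ and the $b_i$. Then

$$\nu=\nu_0+\sum_i x_iu_i+\sum_i y_iv_i+\langle x,y\rangle\,\delta,\tag{3}$$

where the $u_i$ and $v_i$ are bounded integer vectors.

### 5.2 Treewidth

We use the standard connection between treewidth and rank. Given a model of treewidth $t$ and a set $T$ of at least two atoms, there is a partition balanced on $T$ for which the matrix $F_D(\omega_{\mathcal X},\omega_{\mathcal Y})$ has rank at most $2^{t+1}$. Indeed, make the tree decomposition subcubic and give each open atom its own leaf. Some edge splits $T$ in a balanced way. Each assignment to the variables shared across that edge contributes a matrix of rank at most one.

**Classes III and IV.** Here some joint key is empty. Apply Lemma 5.4 with this partition. The pairs are far apart, so we can fix the other atoms to give all of them mixed difference $\delta$. Keep an even number $q=\Omega(n)$ of pairs with the same $u_i$ and the same $v_i$, and fix the rest.

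For $x,y$ of weight $q/2$, Equation (3) shows that $H$ depends only on $\langle x,y\rangle$. It is monotone, with slope at least $c$ in absolute value.

A greedy choice gives $2^{\Omega(q)}$ vectors of weight $q/2$ at pairwise Hamming distance at least $q/8$. Keep $2^{\Omega(q)}$ of them, but fewer than $e^{cq/16}$, and use them as rows. As columns, use the same vectors if the slope is positive and their complements if it is negative. Each diagonal entry exceeds every other entry in its row by a factor of at least $e^{cq/16}$. The submatrix is strictly diagonally dominant, hence nonsingular. Thus $t=\Omega(n)$.

**Class II.** We need one observation.

**Lemma 5.5** *If a real $s\times s$ matrix satisfies $p_{ij}+p_{i'j'}-p_{ij'}-p_{i'j}>\ln s!$ whenever $i<i'$ and $j<j'$, then $(e^{p_{ij}})$ is nonsingular.*

*Proof.* Undoing an inversion of a permutation multiplies the absolute value of its term in the determinant by more than $s!$. So the term of the identity outweighs all others together. ∎

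Let $u,v$ be flips of atoms $a,b$ with $\partial_u\partial_v\Phi_\tau\ne0$. Form a frame from $m=\Theta(n)$ disjoint copies of each of the two structures, with only the copies of $a$ and $b$ free. Pad it by Lemma 5.3 for the polynomial $\partial_u\partial_v\Phi_\tau$, and let $T$ be the copies of $a$.

In a balanced partition, one part has at least $m/2$ copies of $b$ and the other has at least $m/3$ copies of $a$. We obtain a submatrix $\exp\Phi_\tau(\nu_0+iu+jv)$ with $0\le i,j\le m/3$. Restrict $i$ and $j$ to multiples of $g=\lfloor\sqrt m\rfloor$. This leaves $s=\Theta(\sqrt m)$ rows and columns. The differences in Lemma 5.5 have one sign and absolute value at least $cg^2>\ln s!$. After reversing the columns if necessary, the lemma gives rank $s$. Thus $t=\Omega(\log n)$.

### 5.3 Circuits

Let $P$ be unsafe, and apply Lemma 5.4 with $\mathcal T=\{\tau\}$.

A circuit with $s$ nodes computes a sum of at most $s+1$ *balanced products* $g(\omega_{\mathcal X})h(\omega_{\mathcal Y})$. Here $g,h\ge0$, and each term has its own partition balanced on $T$. We recall the argument [17, 18]. While the scope of the output contains more than two thirds of $T$, some gate has a scope containing between one and two thirds of $T$. The output equals the value of this gate times a non-negative function of the atoms outside its scope, plus the output of the circuit with the gate set to zero. Set the gate to zero and repeat. The final remainder is itself a balanced product.

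Let $F$ be $F_D$ restricted to the completions of the frame over $\tau$. The next lemma is a corruption bound in the sense of communication complexity. See [19] for other uses of such bounds for monotone circuits.

**Lemma 5.6** *If a balanced product $R$ satisfies $R\le F$ on all completions, then $\mathbb E[R/F]\le2^{-\Omega(n)}$ for a uniformly random completion.*

*Proof.* Take the pairs given by Lemma 5.4 for the partition of $R$, and reveal all other free atoms. Each pair gets mixed difference $\delta$ with probability bounded away from zero, independently of the other pairs. So, except with probability $2^{-\Omega(n)}$, at least $q=\Omega(n)$ pairs get it. Keep $q$ of them and reveal the rest. Now $R=g(x)h(y)$, Equation (3) holds, and $x,y$ are uniform.

Points with $R/F<2^{-q}$ contribute at most $2^{-q}$. If $(x,y)$ and $(x',y')$ are two of the other points, then

$$\frac{g(x')}{g(x)}=\frac{R(x',y)}{R(x,y)}\le 2^q\,\frac{\max F}{\min F}=\exp\big(n^{O(1)}\big).$$

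The same holds for $h$. Group the vectors $x$ into cells by $\sum_i x_iu_i$ and $\lfloor\ln g(x)\rfloor$, and group the vectors $y$ likewise. Polynomially many products of cells $A\times A'$ cover these points. It suffices to show that each contributes $2^{-\Omega(q)}$.

Let $\gamma>0$ be a small constant. If $A$ or $A'$ has density below $2^{-\gamma q}$, we are done, since $R/F\le1$. Otherwise we use concentration of measure [21]: for small $\gamma$ and large $q$, any two subsets of $\{0,1\}^q$ of density at least $2^{-\gamma q-1}$ contain points at distance at most $q/16$.

Apply this to $A$ and the complements of the vectors in $A'$. It gives a point of $A\times A'$ with inner product at most $q/16$. Apply it also to $A'$ and the vectors of $A$ of weight at least $7q/16$, which make up at least half of $A$. It gives a point with inner product at least $3q/8$.

Outside a set of measure $2^{-\Omega(q)}$, we have $3q/16\le\langle x,y\rangle\le5q/16$. Within $A\times A'$, count vectors differ only by multiples of $\delta$, and $R$ varies by a factor of at most $e^2$. By part 3 of Lemma 5.4, one of the two points found above, say $(x^*,y^*)$, satisfies

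$$R(x,y)\le e^2R(x^*,y^*)\le e^2F(x^*,y^*)\le e^{2-cq/16}F(x,y)$$

for every such $(x,y)\in A\times A'$. ∎

Suppose a circuit with $s$ nodes is within a factor $2^{\varepsilon n}$ of $F_D$. Each of its balanced products, divided by $2^{\varepsilon n}$, is at most $F$. Taking expectations gives $2^{-2\varepsilon n}\le(s+1)2^{-\Omega(n)}$. For small $\varepsilon$, this yields $s=2^{\Omega(n)}$ and completes the proof of Theorem 4.4.

## 6 Hardness of Inference

Let $P$ be rational, let some type have an empty key over $\tau$, and write $\Phi=\Phi_\tau$. We cannot change the weights, so the reduction must be built from evidence alone. We first make $H$ additive, then reduce a wire to one bit, and then join wires into a hard problem.

### 6.1 Removing the Global Interactions

**Lemma 6.1** *Fix $s\in\mathbb Z^d$ and let $L(B)=\nabla\Phi(s)\cdot\nu(B)$. Summing $e^L$ over the completions of a given frame reduces to inference for $P$.*

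*Proof.* Let the frame have $n$ objects. For $v\in\{0,\dots,n^k\}^d$, let $c(v)$ be the number of completions with count vector $v$. Write $v\sim v'$ if $\Phi(x+v)-\Phi(v)$ and $\Phi(x+v')-\Phi(v')$ are the same polynomial in $x$.

The product of the differences of these polynomials, over all $v\not\sim v'$, is nonzero and has degree $n^{O(1)}$. By Lemma 4.1, we can search through sums of $n^{O(1)}$ copies of $d$ fixed structures to find an $E$ such that $\nu(E)$ is not a root. Put $p_v(t)=\Phi(t\,\nu(E)+v)-\Phi(v)$. Adding $t$ copies of $E$ to the frame and performing inference gives

$$\sum_{\text{classes }[v]}y_{[v]}\,e^{p_v(t)},\qquad y_{[v]}=\sum_{v'\sim v}c(v')\,e^{\Phi(v')}.$$

If $v\not\sim v'$, then $p_v-p_{v'}$ vanishes at $0$ but not at $1$. It has bounded degree, and its coefficients are integer combinations of the weights with multipliers $n^{O(1)}$. Baker's theorem [22, Theorem 3.1] states that a nonzero combination of fixed logarithms of positive rationals, with integer multipliers bounded by $M\ge2$, has absolute value at least $M^{-O(1)}$.

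So, beyond some $t=n^{O(1)}$, the derivative of $p_v-p_{v'}$ has constant sign and absolute value at least $n^{-O(1)}$. Order the classes by eventual growth, and choose values of $t$ with sufficiently large polynomial spacing. By Lemma 5.5 the linear system is nonsingular. Its entries are rationals of polynomial length, so we can compute every $y_{[v]}$.

If $v\sim v'$, then translation by $v-v'$ adds the constant $\Phi(v)-\Phi(v')$ to $\Phi$. Hence $\partial_{v-v'}\Phi$ equals this constant. It follows that $\nabla\Phi(s)\cdot v-\Phi(v)$ is constant on each class. The required sum is therefore a known linear combination of the $y_{[v]}$. ∎

### 6.2 Reducing a Wire to One Bit

For a function $h$ of Boolean variables, write $\partial_xh=h|_{x=1}-h|_{x=0}$. Its *interaction graph* joins $x$ and $y$ if $\partial_x\partial_yh$ is not identically zero. Geiger and Heckerman [23] relate connectivity to dependence in positive binary distributions. We need a more explicit statement.

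**Lemma 6.2** *Let $\lambda,\rho$ be vector-valued functions and $\psi$ a real function on a Boolean cube. Suppose $s$ and $t$ are connected in the interaction graph of $h(s,z,t)=(s\lambda(z),\psi(z),t\rho(z))$. Then there is a subcube $Q$ on which $\lambda$ takes exactly two values $\lambda_0,\lambda_1$, the function $\rho$ takes exactly two values $\rho_0,\rho_1$, and the matrix*

$$M_{ij}=\sum_{z\in Q:\ \lambda(z)=\lambda_i,\ \rho(z)=\rho_j}e^{\psi(z)}$$

*is nonsingular.*

*Proof.* Let $Q$ be a minimal subcube on which $s$ and $t$ stay connected. Take a shortest path $s=x_0,x_1,\dots,x_{m+1}=t$. Here $m\ge1$.

Let $y$ be an unfixed variable off the path. By minimality, each value of $y$ destroys an edge of the path. No edge is destroyed by both values, and $y$ is adjacent to both ends of any edge it can destroy. Since the path is shortest, the neighbors of $y$ on it lie among three consecutive vertices. So, for some $i$, one value of $y$ destroys only $x_{i-1}x_i$ and the other destroys only $x_ix_{i+1}$.

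In particular, $y$ can replace $x_i$ on the path. Thus the variables form layers $V_0=\{s\},V_1,\dots,V_m,V_{m+1}=\{t\}$ by distance from $s$, and every choice of one variable per layer is a shortest path.

Fix $1\le i\le m$ and $x\in V_i$. By the above, there is an assignment to $V_i\setminus\{x\}$ outside which $\partial_x\partial_ah$ vanishes for every $a\in V_{i-1}$. For $b\in V_{i+1}$, the function $\partial_x\partial_bh$ vanishes outside the complementary assignment.

Regard $\partial_ah$ as a function on the cube $\{0,1\}^{V_i}$, whose values are functions of the other variables. It changes along exactly one edge in each direction. A square cannot have exactly one changing edge, so these edges meet pairwise. The cube has no triangles, so they share a vertex $p_i$. Thus $\partial_ah$ is constant away from $p_i$, and $\partial_bh$ is constant away from the complement $\bar p_i$. For a layer with one variable, including $V_0$ and $V_{m+1}$, choose $p_i$ arbitrarily.

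Let $z_i$ be the assignment to $V_i$. Only equal or consecutive layers interact, so

$$h=\sum_ih_i(z_i)+\sum_{i=0}^mJ_i\,[z_i=\bar p_i]\,[z_{i+1}=p_{i+1}],\qquad J_i\ne0.$$

Applying $\partial_s$ and $\partial_t$ shows that $\lambda$ is a nonconstant function of $[z_1=p_1]$ and that $\rho$ is a nonconstant function of $[z_m=\bar p_m]$. For $0<i<m$, only the $\psi$-component of $J_i$ can therefore be nonzero.

Consequently $M$ is a product of $2\times2$ matrices. Between layers the matrix is $\left(\begin{smallmatrix}1&1\\1&e^{J_i}\end{smallmatrix}\right)$, which is nonsingular. Within a layer it is indexed by $[z_i=p_i]$ and $[z_i=\bar p_i]$. Its $(1,1)$ entry is zero and its off-diagonal entries are positive, so it is nonsingular too. ∎

### 6.3 A Hard Problem on Graphs

Call positive rationals $G_0,\dots,G_3$ a *junction* if

$$(G_0G_2-G_1^2)(G_1G_3-G_2^2)>0.$$

Consider graphs in which each vertex has three ports, each edge joins two ports, and each unused port carries a fixed bit. An assignment of bits to the used ports has a weight. A vertex with $j$ ones contributes a factor $G_j$, and an edge with bits $i,j$ contributes a factor $C_{ij}$. The *value* of the graph is the sum of the weights. The next proof uses interpolation and a holographic transformation, both standard for Holant problems [24].

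**Lemma 6.3** *For every junction and every symmetric nonsingular $2\times2$ matrix $C$ with positive rational entries, computing the value is #P-hard.*

*Proof.* For $i=0,1$, let $A_i=\left(\begin{smallmatrix}G_i&G_{i+1}\\G_{i+1}&G_{i+2}\end{smallmatrix}\right)$. Subdividing an edge replaces $C$ by $CX$, where $X$ is any word in $A_0C$ and $A_1C$. We claim that these words are Zariski dense in $\mathrm{PGL}_2(\mathbb C)$.

Their closure is an algebraic subgroup. A proper algebraic subgroup is finite, fixes a line, or preserves a pair of lines [27]. In each case it preserves a finite nonempty set of lines. The positive matrix $A_0C$ has eigenvalues of different moduli, so this set consists of eigenlines of $A_0C$. One eigenline is positive and the other has mixed signs. Since $A_1C$ preserves positivity, the two matrices have a common eigenvector $v$.

We may take $v$ positive. Otherwise a positive vector $v^\perp$ orthogonal to $v$ is a common eigenvector of the transposes $CA_i$. Then $C^{-1}v^\perp$, which is proportional to $A_0v^\perp$, is a positive common eigenvector of the $A_iC$.

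Put $u=Cv$ and $\kappa=v_1/v_0$. Both $A_0u$ and $A_1u$ are proportional to $v$, so

$$u_0G_{j+1}+u_1G_{j+2}=\kappa\,(u_0G_j+u_1G_{j+1})\qquad(j=0,1).$$

This gives $\det A_1=-(\kappa u_0/u_1)\det A_0$, contradicting the definition of a junction. The claim follows.

Now take a 3-regular graph with $m$ arbitrarily oriented edges, and put $CX$ on each edge. The value is linear in the vector of the $O(m^3)$ monomials of degree $m$ in the entries of $X$. Multiplying $X$ by a generator acts linearly on this vector. So the span of the vectors of words of length at most $\ell$ grows with $\ell$ until it stabilizes, and by density it stabilizes at the whole space. We can thus find a basis of short words in polynomial time and interpolate. This gives the value for any edge matrix.

The binary cubic $\sum_j\binom3jG_jx^{3-j}y^j$ is not a cube, since $\det A_0\ne0$. A linear change of variables with algebraic entries turns it into $x^3+y^3$ or $3x^2y$, and this change can be absorbed into the edge matrix. In the first case each vertex forces its bits to be equal, and we can count independent sets. In the second it forces exactly one bit to be $1$, and we can count perfect matchings. Both problems are #P-hard on 3-regular graphs [25, 26]. ∎

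### 6.4 The Reduction

By Lemmas 5.2 and 5.1 there is a wire whose ends are at distance greater than $k$ and are joined by a sequence of links in the wire itself. Choose $s\in\mathbb Z^d$ with $\nabla\Phi(s)\cdot\delta\ne0$ for the mixed differences of these links. The ends are then connected in the interaction graph of $L$. By Lemma 6.1, it suffices to show that summing $e^L$ is #P-hard.

Let $I$ and $I'$ be the outer objects of the two ends. Write $\sigma$ for the assignment to the free atoms inside $W\cup I$, and $\sigma'$ for that inside $W\cup I'$. The assignment $z$ to the remaining free atoms is the *state* of the wire.

Given a bipartite graph, take a copy of $I$ for each left vertex, a copy of $I'$ for each right vertex, and a wire for each edge. An embedding of a connected pattern meets at most one of these copies of $I$ and $I'$. Hence

$$L=\sum_{u\text{ left}}S(\sigma_u,\mu_u)+\sum_{v\text{ right}}S'(\sigma'_v,\mu_v)+\sum_{e}\psi(z_e),\tag{4}$$

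where $\mu_u(z)$ is the number of wires at $u$ in state $z$. An embedding meets the interiors of at most $k$ wires, so $S$ and $S'$ are polynomials of degree at most $k$ in $\mu$. Write $\mathbf e_z$ for the unit vector of state $z$, and $o$ for the all-false state. A *pendant* wire leads to a new leaf whose end atoms are fixed.

**The edges.** Attach $\Delta-1$ pendant wires in state $o$ to each end of a wire. Each mixed difference of $L$ in the central wire is a polynomial in $\Delta$. Those along our sequence of links are nonzero at $\Delta=1$. Fix $\Delta\ge3k+3$ for which they remain nonzero. All vertices other than leaves will have degree $\Delta$.

By moving a linear function of $\mu$ from $S$ into $\psi$, we may assume that $S(0,\mathbf e_z+(\Delta-1)\mathbf e_o)$ does not depend on $z$. Do the same for $S'$. Let $\lambda(z)$ be the function

$$(\sigma,\mu)\mapsto S(\sigma,\mu+\mathbf e_z),\qquad|\mu|=\Delta-1,$$

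and define $\rho(z)$ from $S'$ in the same way. States with equal $\lambda$ are interchangeable at a left vertex.

The atoms of $\sigma$ and $\sigma'$ do not interact directly, so a path of state atoms connects them. By Equation (4), $\lambda$ depends on the first atom of this path and $\rho$ on the last. Consecutive atoms interact in $\lambda$, $\psi$ or $\rho$. Lemma 6.2 therefore gives a subcube $Q$ and a nonsingular matrix $M$. Choose $z^0,z^1\in Q$ with $\lambda(z^i)=\lambda_i$, and abbreviate $\mathbf e_{z^i}$ to $\mathbf e_i$.

**The vertices.** At a left vertex, let three wires be ports, with states in $Q$. Let the other $\Delta-3$ be pendant, with state counts $\mu$. If $j$ ports have value $\lambda_1$, the vertex contributes

$$\varphi_j=S(\sigma,\mu+(3-j)\mathbf e_0+j\mathbf e_1).$$

The function $\Lambda=\lambda_1-\lambda_0$ is nonzero and vanishes at $(0,(\Delta-1)\mathbf e_o)$, so it is not constant. For $|\mu|=\Delta-2$, put $\Lambda_2(\sigma,\mu)=\Lambda(\sigma,\mu+\mathbf e_1)-\Lambda(\sigma,\mu+\mathbf e_0)$.

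We use an elementary fact. If a polynomial of degree at most $k$ vanishes on all non-negative integer vectors with a given sum $t\ge k$, then it vanishes on that hyperplane. There are two cases.

*Case 1: $\Lambda_2$ is not identically zero.* By the fact, it is nonzero at a point with $\mu(z^0)\ge2k+1$. Moving from there in direction $\mathbf e_1-\mathbf e_0$ gives a nonzero polynomial of degree at most $k$ on $2k+2$ consecutive integers. Two consecutive values have the same strict sign, since otherwise it would have $k+1$ roots. So we can fix $\sigma$ and the pendant states to make both second differences of $\varphi_j$ positive, or both negative. Then $G_j=e^{\varphi_j}$ is a junction.

*Case 2: $\Lambda_2$ is identically zero.* Then $\varphi_j$ is affine in $j$, with slope $\Lambda(\sigma,\mu+2\mathbf e_0)$. By the fact, this slope is not constant. So two assignments to $\sigma$ and the pendant states that differ in a single atom have different slopes. Leave that atom free and fix the others. Summing over it gives $G_j=c_0\beta_0^j+c_1\beta_1^j$, with positive rational constants and $\beta_0\ne\beta_1$. This sequence is strictly log-convex, so it is a junction.

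The same argument gives a junction at a right vertex. Fixing one of its ports leaves a symmetric nonsingular matrix $A'$ with positive entries.

Finally, take an instance of Lemma 6.3 with $C=MA'M^{\mathsf T}$, which is symmetric, positive and nonsingular. Use a left vertex for each vertex and a right vertex for each edge. Restrict the connecting wires to $Q$ by evidence, and realize fixed ports by pendant wires in fixed states. By Equation (4), the sum of $e^L$ is the value of the instance times a known positive rational. This completes the proof of Theorem 4.5.

## 7 Conclusion and Future Work

We have classified MLNs with quantifier-free features and finite weights by the best model that can replace their ground network. For rational programs the classification also determines the complexity of exact inference with evidence. Unless $\mathrm{FP}=\#\mathrm P$, no algorithm, lifted or otherwise, is polynomial on a program that lacks small sum-product circuits.

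Several questions remain. Our treewidth bound in classes III and IV is $\Omega(n)$, and we do not determine the exact growth. Hard constraints lie outside our proofs, which rely on every world having positive weight. Our circuit lower bound concerns the probabilities of individual worlds, and approximation in total variation may follow a different classification.

## References

[1] A. Jha, V. Gogate, A. Meliou, and D. Suciu. Lifted inference seen from the other side: The tractable features. In *NIPS*, 2010.

[2] M. Richardson and P. Domingos. Markov logic networks. *Machine Learning*, 62, 2006.

[3] G. Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In *NIPS*, 2011.

[4] P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric weighted first-order model counting. In *PODS*, 2015.

[5] G. Van den Broeck and A. Darwiche. On the complexity and approximation of binary evidence in lifted inference. In *NIPS*, 2013.

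[6] H. Poon and P. Domingos. Sum-product networks: A new deep architecture. In *UAI*, 2011.

[7] P. Domingos and W. A. Webb. A tractable first-order probabilistic logic. In *AAAI*, 2012.

[8] N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *Journal of the ACM*, 59(6), 2012.

[9] B. Kenig and D. Suciu. A dichotomy for the generalized model counting problem for unions of conjunctive queries. In *PODS*, 2021.

[10] E. Gribkoff, G. Van den Broeck, and D. Suciu. Understanding the complexity of lifted inference and asymmetric weighted model counting. In *UAI*, 2014.

[11] C. Ré and D. Suciu. The trichotomy of HAVING queries on a probabilistic database. *VLDB Journal*, 18(5), 2009.

[12] A. Jha and D. Suciu. On the tractability of query compilation and bounded treewidth. In *ICDT*, 2012.

[13] S. Bova and S. Szeider. Circuit treewidth, sentential decision, and query compilation. In *PODS*, 2017.

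[14] New compilation lower bounds for lineages. arXiv:2612.18629, 2026.

[15] Q. Meng, J. Pu, H. Niu, Y. Wang, Y. Wang, and O. Kuželka. On knowledge compilation for two-variable first-order logic. arXiv:2605.11796, 2026.

[16] L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

[17] R. Raz and A. Yehudayoff. Multilinear formulas, maximal-partition discrepancy and mixed-sources extractors. *Journal of Computer and System Sciences*, 77(1), 2011.

[18] J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

[19] A. Chattopadhyay, R. Datta, and P. Mukhopadhyay. Lower bounds for monotone arithmetic circuits via communication complexity. In *STOC*, 2021.

[20] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.

[21] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

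[22] A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

[23] D. Geiger and D. Heckerman. Separable and transitive graphoids. In *UAI*, 1990.

[24] J.-Y. Cai and X. Chen. *Complexity Dichotomies for Counting Problems, Volume 1: Boolean Domain*. Cambridge University Press, 2017.

[25] M. Xia, P. Zhang, and W. Zhao. Computational complexity of counting problems on 3-regular planar graphs. *Theoretical Computer Science*, 384, 2007.

[26] P. Dagum and M. Luby. Approximating the permanent of graphs with large factors. *Theoretical Computer Science*, 102, 1992.

[27] J. Kovacic. An algorithm for solving second order linear homogeneous differential equations. *Journal of Symbolic Computation*, 2, 1986.
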